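\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\mK}{\mathcal{K}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Convergence Proof for the Langevinized Ensemble Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Langevinized ensemble Kalman filter of Zhang, Song and Liang samples the filtering distributions of a dynamic system from mini-batches of data. Their main theorem states that, with enough iterations per stage, its long-run error in Wasserstein distance is at most of the order of the reciprocal of the sample size per stage. We prove this theorem by matrix algebra and one scalar recursion. The filter is coupled to a linear autoregression that has exactly the filtering distribution at every iteration, so the proof needs no diffusion process, no discretization estimate and no induction over stages. The resulting bound is nonasymptotic and holds at every stage after the first. It also holds for every ensemble size and without Lipschitz continuity of the state propagator.
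\end{abstract}

\section{Introduction}

Large data sets often arrive in stages, and a Bayesian analysis must then be updated each time a new one is observed. Several families of algorithms address parts of this task, including sequential Monte Carlo \citep{Doucet2000}, stochastic gradient Langevin dynamics \citep[SGLD,][]{Welling2011}, and the ensemble Kalman filter \citep[EnKF,][]{Evensen1994}. The first processes all the data of a stage at once, the second is designed for a fixed posterior, and the third generally has the wrong limit for nonlinear systems \citep{Law2016}. \citet{Zhang2021} combined the last two into the Langevinized EnKF.

The setting is the state space model
\begin{equation}\label{model}
\begin{split}
x_t&=g(x_{t-1})+u_t,\qquad u_t\sim N(0,U_t),\\
y_t&=H_tx_t+\eta_t,\qquad \eta_t\sim N(0,\Gamma_t),
\end{split}
\end{equation}
with state $x_t\in\mR^p$, data $y_t\in\mR^{N_t}$, independent errors, and a possibly nonlinear propagator $g$. The data are regarded as fixed. Write $\pi_t=\pi(x_t|y_{1:t})$ for the filtering distribution and $\tilde\pi_t$ for the law of a particle at the end of stage $t$. The main result of \citet[Proposition 2 and Theorem S2]{Zhang2021} is that
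\begin{equation}\label{goal}
\limsup_{t\to\infty}W_2(\tilde\pi_t,\pi_t)=O\Big(\frac{1}{\liminf_t N_t}\Big)
\end{equation}
when each stage is given sufficiently many iterations. Here $W_2$ is the second-order Wasserstein distance.

Their proof treats the filter as preconditioned SGLD. It extends the comparison with the Langevin diffusion due to \citet{Dalalyan2019}, passes to decreasing learning rates by a blocking argument from \citet{Song2020}, and then solves a quadratic recursion that links consecutive stages. \citet{Shih2024} also proceed through SGLD in their analysis of a variant for reinforcement learning. For SGLD itself, \citet{Paulin2026} give short proofs of sharp Wasserstein bounds, building on a bias estimate for the unadjusted Langevin algorithm. They consider unbiased gradients, a constant learning rate and no preconditioner.

This paper proves (\ref{goal}) directly. The argument uses Gaussian conditioning, elementary inequalities and the basic properties of $W_2$, and it invokes no convergence result for any sampling algorithm. Section 2 recalls the filter and explains the idea. Section 3 states the result and compares it with the original. Section 4 is a brief discussion. The conditions and the complete proof are in the Appendix.

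\section{Why Does a Linear Argument Suffice?}

Suppose that $y_t$ consists of $N_t/n_t$ blocks of size $n_t$, with $\Gamma_t=\mathrm{diag}[V_t,\ldots,V_t]$. The following is Algorithm 4 of \citet{Zhang2021}, with ensemble size $m$, $\mK$ iterations per stage, burn-in $k_0<\mK$ and learning rates $\epsilon_{t,k}$. We display the stages $t\ge2$. The first stage uses the prior of $x_1$ in place of resampling, and its output will have no effect on our bound.

\begin{algorithm}[Langevinized EnKF, stage $t\geq2$]\label{alg}
The input consists of the final particles $x^{a,i}_{t-1,\mK}$ and the sample pool $\mX_{t-1}$ of the preceding stage.
\begin{itemize}
\item[0.] (Initialization) Put $x_{t,0}^{a,i}=g(x_{t-1,\mK}^{a,i})+u_t^i$ with $u_t^i\sim N(0,U_t)$, for $i=1,\ldots,m$. For $k=1,\ldots,\mK$, carry out step 1 once and steps 2--5 for every $i$.
\item[1.] (Subsampling) Select a block $(y_{t,k},H_{t,k})$ uniformly at random and form the gain
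\[
K_{t,k}=\epsilon_{t,k}H_{t,k}^T(\epsilon_{t,k}H_{t,k}H_{t,k}^T+2V_t)^{-1}.
\]
\item[2.] (Importance resampling) Select $\tilde x\in\mX_{t-1}$ with probability proportional to the $N(g(\tilde x),U_t)$ density at $x_{t,k-1}^{a,i}$.
\item[3.] (Forecast) With $w\sim N(0,\frac{n_t}{N_t}\epsilon_{t,k}I)$, put
\[
x_{t,k}^{f,i}=x_{t,k-1}^{a,i}-\epsilon_{t,k}\frac{n_t}{2N_t}U_t^{-1}\{x_{t,k-1}^{a,i}-g(\tilde x)\}+w.
\]
\item[4.] (Analysis) With $v\sim N(0,\frac{2n_t}{N_t}V_t)$, put
$x_{t,k}^{a,i}=x_{t,k}^{f,i}+K_{t,k}(y_{t,k}-H_{t,k}x_{t,k}^{f,i}-v)$.
\item[5.] (Sample collection) Store $x_{t,k}^{a,i}$ in $\mX_t$ when $k>k_0$.
\end{itemize}
Every draw uses fresh independent randomness.
\end{algorithm}

The proof also covers any other mini-batch scheme that is independent across iterations and unbiased for the log-likelihood gradient. It rests on three observations.

First, $x_t$ is Gaussian given $x_{t-1}$ and $y_{1:t}$. To sample $\pi_t$, one may therefore draw a single ancestor from $\pi(x_{t-1}|y_{1:t})$, hold it fixed for the whole stage, and sample a Gaussian distribution. Consider the full-data version of steps 3 and 4, with this ancestor in place of $\tilde x$. It is a linear autoregression, and after a change in its noise covariance it preserves that Gaussian distribution exactly. This gives a reference chain whose law is $\pi_t$ at every iteration.

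Second, the earlier stages enter Algorithm \ref{alg} only through values of $g$, which the theorem assumes to be bounded. Replacing the fixed ancestor by any resampled particle thus changes the gradient by a bounded amount. The contraction supplied by the data is of order $N_t$, and the ratio of the two gives the error $O(1/N_t)$. Nothing needs to be known about the accuracy of $\mX_{t-1}$.

Third, the difference between the two chains is updated to a vector of the form $J(a+e)$. Here $a$ is determined by the past, $e$ is an error, and $J$ is a matrix with $\|J\|\le 1$ that depends on the same mini-batch as $e$. Since $a+e$ is the midpoint of $a$ and $a+2e$, convexity gives
\begin{equation}\label{mid}
\|J(a+e)\|^2\le\tfrac12\|Ja\|^2+\tfrac12\|a+2e\|^2 .
\end{equation}
On the right, $J$ and $e$ occur in different terms, so their dependence does not matter when expectations are taken.

These steps have precedents. The conditional Gaussian law is the optimal proposal of particle filtering \citep{Doucet2000}, which \citet{Kelly2019} used, with a bounded propagator, to study optimal particle filters of fixed ensemble size. Langevin schemes that are exact for Gaussian targets appear in \citet{Hodgkinson2021}, among others. Driving two chains with common noise is the usual synchronous coupling \citep{Durmus2019,Dalalyan2019}. The analysis step is a stochastic proximal step, and evaluating the mini-batch error only at a reference point is familiar for such methods \citep{Patrascu2017,Asi2019}. Our scalar recursion is solved by splitting at the middle iteration, as in \citet{Bach2011}. Finally, the gain identity in Lemma \ref{lem1}(i), and the use of the bound on $g$ to control the resampling bias, are already in \citet[equations (S1) and (S17)]{Zhang2021}.

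\section{Convergence of the Langevinized EnKF}

The following proposition summarizes Theorem \ref{thm} of the Appendix.

\begin{prop}\label{prop}
Under the conditions and learning rates given in the Appendix, there is a constant $c>0$ such that
\[
W_2(\tilde\pi_t,\pi_t)=O\left(\frac1{N_t}+e^{-c\mK^{1-\varpi}}+\sqrt{\frac{p}{N_t\mK^{\varpi}}}\right)
\]
uniformly in $t\ge2$, $m\geq1$ and $\mK\geq1$, where $\varpi\in(0,1)$ is the decay exponent of the learning rate. Consequently, for every $\varepsilon>0$ and all sufficiently large $\mK$,
\begin{equation}\label{limsup}
\limsup_{t\to\infty}W_2(\tilde\pi_t,\pi_t)\le\frac{C_0}{\liminf_tN_t}+\varepsilon,
\end{equation}
with a constant $C_0$ that does not depend on $\varepsilon$, $p$ or the sample sizes.
\end{prop}

\begin{remark}
Inequality (\ref{limsup}) is the precise meaning of (\ref{goal}), and it is the form reached at the end of the original proof. If $\liminf_tN_t<\infty$, the choice $\varepsilon=1/\liminf_tN_t$ gives (\ref{goal}) literally. If $N_t\to\infty$, the term $\varepsilon$ cannot be removed at a fixed $\mK$; see Remark \ref{remeps}. Since our proof concerns one stage at a time, one may instead run $\mK_t\ge(pN_t)^{1/\varpi}$ iterations at stage $t$. This gives an error $O(1/N_t)$ for every $t\geq2$.
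\end{remark}

\begin{remark}
The original theorem also assumes a sufficiently large ensemble, a Lipschitz propagator and a sufficiently small value of $\sup_t1/(N_tn_t)$. Its proof takes $N_t$ to be nondecreasing. None of these assumptions is needed here.
\end{remark}

\section{Discussion}

The convergence theorem for the Langevinized EnKF follows from the stability of a linear recursion under a bounded perturbation. Log-concavity and smoothness of $\pi_t$ serve only to bound the eigenvalues of $H_t^T\Gamma_t^{-1}H_t+U_t^{-1}$. The importance weights never enter the proof, so the bound survives even their complete degeneracy. This supports the explanation of robustness offered by \citet{Zhang2021}.

For the same reason, the argument does not measure what is gained from an accurate sample pool, and its term of order $1/N_t$ remains as $\mK\to\infty$. The abstract of the later journal article \citep{Zhang2024} describes convergence as the number of iterations per stage grows. We have treated the theorem of the 2021 version and make no claim about that formulation. The proof relies on Gaussian transitions and linear measurements, so it does not cover the static problem with a general prior.

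\appendix
\section*{Appendix}

\section{Proof for the Convergence of Algorithm \ref{alg}}

Recall that $W_2^2(\mu,\nu)$ is the minimum of $E\|X-Y\|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. The symbol $\preceq$ denotes the positive semidefinite order. The conditions below are those of \citet[Theorem S2]{Zhang2021}, with the unused ones omitted and the numbering of the positive constants $c_j$ retained.

\begin{itemize}
\item[(A.1)] The function $f_t=-\log\pi_t$ is $s_t$-strongly convex with $s_t\ge c_1N_t$, and $\int\|x\|^2d\pi_t\le c_7p$.
\item[(A.2)] The gradient $\nabla f_t$ is $S_t$-Lipschitz with $s_t\le S_t\le c_2N_t$.
\item[(A.3)] For every $k$ and every mini-batch, the eigenvalues of $\Sigma_{t,k}=\frac{n_t}{N_t}(I-K_{t,k}H_{t,k})$ lie in $[\lambda_{t,l},\lambda_{t,u}]$, where $c_3n_t/N_t\le\lambda_{t,l}\le\lambda_{t,u}\le c_4n_t/N_t$.
\item[(A.4)] For some $\sigma_t^2\le c_5N_t/n_t$ and all $x\in\mR^p$,
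\[
E\Big\|\frac{N_t}{n_t}H_{t,k}^TV_t^{-1}(y_{t,k}-H_{t,k}x)-H_t^T\Gamma_t^{-1}(y_t-H_tx)\Big\|^2\le\sigma_t^2(p+\|x\|^2).
\]
\item[(A.5)] $\sup_x\|g(x)\|\le M_g$, and $U_t\succeq\lambda I$ for some $\lambda>0$.
\item[(A.6)] The predictive distribution $\nu_t=\pi(x_t|y_{1:t-1})$ satisfies $W_2(\nu_t,\pi_t)\le M$.
\end{itemize}
The learning rate is also the original one:
\begin{equation}\label{rate}
\epsilon_{t,k}=\frac{2}{(s_t\lambda_{t,l}+S_t\lambda_{t,u})k^{\varpi}},\qquad 0<\varpi<1.
\end{equation}

\begin{remark}
\citet{Zhang2021} write $\lambda_{t,s}$ for $\lambda$, and absorb it into a constant free of $t$ in their equation (S21). Our bound (\ref{main}) at stage $t$ remains valid with a stage-dependent $\lambda_{t,s}$ in place of $\lambda$.
\end{remark}

\subsection{Two Linear Recursions}

Fix a stage $t\ge2$ and a chain $i$. Let $X_k=x_{t,k}^{a,i}$, and let $\tilde X_k,w_k,v_k$ be the draws made for this chain in steps 2--4 of iteration $k$. Put $r=n_t/N_t$ and
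\begin{gather*}
A_k=r^{-1}H_{t,k}^TV_t^{-1}H_{t,k},\qquad b_k=r^{-1}H_{t,k}^TV_t^{-1}y_{t,k},\qquad \tilde v_k=r^{-1}H_{t,k}^TV_t^{-1}v_k,\\
A=EA_k=H_t^T\Gamma_t^{-1}H_t,\qquad b=Eb_k=H_t^T\Gamma_t^{-1}y_t,\qquad B=U_t^{-1},\qquad P=A+B,\\
h_k=r\epsilon_{t,k}/2,\qquad J_k=(I+h_kA_k)^{-1},\qquad F_k=I-h_kB,\qquad \kappa=c_3s_t/4 .
\end{gather*}
Then $w_k\sim N(0,2h_kI)$, and $\tilde v_k\sim N(0,2A_k)$ given the mini-batch.

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] $\Sigma_{t,k}=rJ_k$, and
\begin{equation}\label{X}
(I+h_kA_k)X_k=F_kX_{k-1}+h_k\{b_k+Bg(\tilde X_k)\}+w_k-h_k\tilde v_k .
\end{equation}
\item[(ii)] $s_tI\preceq P\preceq S_tI$.
\item[(iii)] $h_kB\preceq I$ and $\kappa h_k\le1/8$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $(I+h_kA_k)H_{t,k}^T=H_{t,k}^T(2V_t)^{-1}(2V_t+\epsilon_{t,k}H_{t,k}H_{t,k}^T)$. Hence
\[
(I+h_kA_k)K_{t,k}=h_kr^{-1}H_{t,k}^TV_t^{-1},\qquad (I+h_kA_k)(I-K_{t,k}H_{t,k})=I.
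\]
Now multiply step 4 by $I+h_kA_k$ and substitute step 3.

(ii) By Bayes' formula,
\[
\pi_t(x)\propto e^{-x^TPx/2+b^Tx}\int e^{x^TBg(z)-g(z)^TBg(z)/2}\,d\pi_{t-1}(z).
\]
As $g$ is bounded, $f_t(x)=x^TPx/2+O(1+\|x\|)$. By (A.1) and (A.2),
\[
s_t\|x\|^2/2\le f_t(x)-f_t(0)-x^T\nabla f_t(0)\le S_t\|x\|^2/2 .
\]
Divide by $\|x\|^2$ and let $x\to\infty$ along any ray.

(iii) By (i), (A.3) and (\ref{rate}), $h_kS_tJ_k\preceq\frac12\epsilon_{t,k}S_t\lambda_{t,u}I\preceq I$, that is, $h_kS_tI\preceq I+h_kA_k$. Taking expectations and using (ii) gives $h_k(A+B)\preceq I+h_kA$, which is the first claim. For the second, $4\kappa h_k\le\frac12\epsilon_{t,k}s_t\lambda_{t,l}\le\frac12$.
\end{proof}

We next construct the reference chain. Let $Z_0\sim\pi_t$ be optimally coupled with $X_0$, and draw the ancestor $X_*$ from $\pi(x_{t-1}|x_t=Z_0,y_{1:t})$. Both are generated from $X_0$ using auxiliary randomness independent of the algorithm. For $k\geq1$, define
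\begin{equation}\label{Z}
(I+h_kA)Z_k=F_kZ_{k-1}+h_k\{b+Bg(X_*)\}+w_k',\qquad w_k'=\{I+\tfrac12h_k(A-B)\}^{1/2}w_k .
\end{equation}
The square root exists by Lemma \ref{lem1}(iii).

\begin{lemma}\label{lem2}
$Z_k\sim\pi_t$ for every $k\ge0$.
\end{lemma}

\begin{proof}
The pair $(X_*,Z_0)$ has law $\pi(x_{t-1},x_t|y_{1:t})$. Condition on $X_*$. Completing the square in (\ref{model}) gives $Z_0\sim N(\mu,P^{-1})$, where $P\mu=b+Bg(X_*)$. Suppose that $Z_{k-1}$ has this conditional law. Then the right side of (\ref{Z}) is Gaussian with mean $(F_k+h_kP)\mu$ and covariance
\[
F_kP^{-1}F_k+2h_kI+h_k^2(A-B)=F_kP^{-1}F_k+2h_kF_k+h_k^2P=(F_k+h_kP)P^{-1}(F_k+h_kP).
\]
Since $F_k+h_kP=I+h_kA$, we obtain $Z_k\sim N(\mu,P^{-1})$. By induction, $(X_*,Z_k)$ has the same law as $(X_*,Z_0)$.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg}}

Put $d_k=E\|X_k-Z_k\|^2$, $\beta=2M_g/\lambda$ and $\tau^2=p\{(1+c_7)\sigma_t^2+3S_t\}$.

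\begin{lemma}\label{lem3}
For $1\le k\le \mK$,
\[
d_k\le(1-\kappa h_k)\,d_{k-1}+\kappa h_k\Big(\frac{5\beta^2}{4\kappa^2}+\frac{2h_k\tau^2}{\kappa}\Big).
\]
\end{lemma}

\begin{proof}
Write $h,J,F$ for $h_k,J_k,F_k$. Add $h(A_k-A)Z_k$ to both sides of (\ref{Z}) and subtract the result from (\ref{X}). This gives $X_k-Z_k=J(a+e)$, where $e=h\delta+\xi$ and
\begin{gather*}
a=F(X_{k-1}-Z_{k-1}),\qquad \delta=B\{g(\tilde X_k)-g(X_*)\},\\
\xi=(w_k-w_k')+h\{(b_k-A_kZ_k)-(b-AZ_k)\}-h\tilde v_k .
\end{gather*}
Since $\|J\|\le1$, inequality (\ref{mid}) yields
\begin{equation}\label{split}
d_k\le\tfrac12E\{a^T(I+J^2)a\}+2E(a^Te)+2E\|e\|^2 .
\end{equation}
Let $\mF$ be generated by $X_*$, $Z_0$, $\tilde X_k$ and all draws made before iteration $k$. Then $a$ and $\delta$ are $\mF$-measurable. Resampling does not use the current mini-batch, so $\mF$, $w_k$, the mini-batch and $v_k$ are mutually independent.

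\emph{The contraction.} By (A.3), $c_3I\preceq J\preceq I$. As $J$ commutes with $A_k$,
\[
J^2\preceq J=I-hA_kJ\preceq I-c_3hA_k .
\]
Take expectations and use $A\succeq s_tI-B$, $c_3\le1$ and $1-2\kappa h\ge\frac12$ to get
\[
\tfrac12\{I+E(J^2)\}\preceq(1-2\kappa h)I+\tfrac12hB\preceq(1-2\kappa h)(I+hB).
\]
Also $F(I+hB)F\preceq I$, because $0\preceq hB\preceq I$ and $(1-u)^2(1+u)\le1$ on $[0,1]$. The first term in (\ref{split}) is therefore at most $(1-2\kappa h)d_{k-1}$.

\emph{The error.} Starting from $\mF$, reveal $w_k$, which determines $Z_k$, then the mini-batch, and then $v_k$. The three terms of $\xi$ are martingale differences in this order. Hence $E(\xi|\mF)=0$ and their second moments add.

The eigenvalues $u$ of $h(A-B)/2$ satisfy $(\sqrt{1+u}-1)^2\le|u|\le hS_t/2$, so the first term has second moment at most $h^2pS_t$. By (A.4) and Lemma \ref{lem2}, the second has second moment at most $h^2\sigma_t^2(1+c_7)p$. The third has second moment $2h^2\,\mathrm{tr}A\le2h^2pS_t$. Thus $E\|\xi\|^2\le h^2\tau^2$. Since $\|\delta\|\le\beta$ by (A.5), $\|F\|\le1$ and $\kappa h\le1/8$, it follows that
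\begin{align*}
2E(a^Te)&=2hE(a^T\delta)\le\kappa h\,d_{k-1}+h\beta^2/\kappa,\\
2E\|e\|^2&\le2h^2(\beta^2+\tau^2)\le h\beta^2/(4\kappa)+2h^2\tau^2 .
\end{align*}
Substituting the three bounds into (\ref{split}) completes the proof.
\end{proof}

\begin{theorem}\label{thm}
Assume (A.1)--(A.6) and use the learning rate (\ref{rate}). For every $t\ge2$, $m\ge1$ and $\mK\ge1$,
\begin{equation}\label{main}
W_2(\tilde\pi_t,\pi_t)\le\frac{C_0}{N_t}+(M+2M_g)\,e^{-c\mK^{1-\varpi}}+C\sqrt{\frac{p}{N_t\mK^{\varpi}}},
\end{equation}
where $C_0=9M_g/(c_1c_3\lambda)$, $c=c_1c_3/(32c_2c_4)$, and $C$ depends only on $\varpi$ and the $c_j$. In particular, (\ref{limsup}) holds for every $\varepsilon>0$ and all sufficiently large $\mK$.
\end{theorem}

\begin{proof}
Both $X_0$ and a draw from $\nu_t$ are a value of $g$ plus an independent $N(0,U_t)$ vector. Using the same Gaussian vector for both shows that their laws are within $2M_g$ in $W_2$. By (A.6), $d_0\le(M+2M_g)^2$.

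Iterating Lemma \ref{lem3} bounds $d_\mK$ by a convex combination of $d_0$ and the numbers $5\beta^2/(4\kappa^2)+2h_k\tau^2/\kappa$, $1\le k\le\mK$. The total weight of $d_0$ and the terms with $k\le\mK/2$ is
\[
\prod_{\mK/2<k\le\mK}(1-\kappa h_k)\le e^{-\kappa h_\mK\mK/2}.
\]
These terms have $h_k\le h_1$, and the remaining ones have $h_k\le2h_\mK$. Hence, by Lemma \ref{lem2},
\[
W_2^2(\tilde\pi_t,\pi_t)\le d_\mK\le\frac{5\beta^2}{4\kappa^2}+e^{-\kappa h_\mK\mK/2}\Big(d_0+\frac{2h_1\tau^2}{\kappa}\Big)+\frac{4h_\mK\tau^2}{\kappa}.
\]
Now $h_\mK=h_1\mK^{-\varpi}$, and the conditions give
\[
\kappa\ge\frac{c_1c_3N_t}{4},\qquad \frac{1}{2c_2c_4N_t}\le h_1\le\frac1{2c_1c_3N_t},\qquad \tau^2\le\{(1+c_7)c_5+3c_2\}\,pN_t .
\]
Therefore $5\beta^2/(4\kappa^2)\le(C_0/N_t)^2$ and $\kappa h_\mK\mK/2\ge2c\mK^{1-\varpi}$, while $h_1\tau^2/\kappa$ is at most a constant times $p/N_t$. Since $\mK^{\varpi}e^{-2c\mK^{1-\varpi}}$ is bounded, taking square roots proves (\ref{main}). Its last two terms tend to zero as $\mK\to\infty$, uniformly in $t$, which proves (\ref{limsup}).
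\end{proof}

\begin{remark}
The requirement on $\mK$ in \citet[equation (S22)]{Zhang2021} is expressed through $M$ and a Lipschitz constant $l$ of $g$. This form can be recovered as well. If $g$ is $l$-Lipschitz, coupling the states of stage $t-1$ optimally gives $\sqrt{d_0}\le M+lW_2(\tilde\pi_{t-1},\pi_{t-1})$, which may replace $M+2M_g$ in (\ref{main}). The upper limit in (\ref{limsup}) is finite by Theorem \ref{thm}. With $N_\infty=\liminf_tN_t$, it is therefore at most
\[
2\Big\{C_0/N_\infty+Me^{-c\mK^{1-\varpi}}+C\sqrt{p/(N_\infty\mK^{\varpi})}\Big\}
\]
as soon as $le^{-c\mK^{1-\varpi}}\le1/2$.
\end{remark}

\begin{remark}\label{remeps}
The term $\varepsilon$ in (\ref{limsup}) is necessary when $N_t\to\infty$. Take $p=1$, $x_1\sim N(0,1)$, $g=0$, $U_t=1$, $H_t=(1,\ldots,1)^T$, $\Gamma_t=I$, $y_t=0$ and $n_t=N_t\uparrow\infty$. Then $\pi_t=N(0,1/(N_t+1))$. Choose $s_t=S_t=N_t+1$, $\lambda_{t,l}=1/2$ and $\lambda_{t,u}=1$. We obtain $h_k\le2/\{3(N_t+1)\}$, so $J_k\ge3/5$ and $F_k\ge2/3$. All the conditions hold, including the omitted ones if $m$ and $N_1$ are large. Since $X_0\sim N(0,1)$, equation (\ref{X}) shows that $\tilde\pi_t$ is a centered Gaussian with standard deviation at least $(2/5)^{\mK}$. Thus $\liminf_tW_2(\tilde\pi_t,\pi_t)\ge(2/5)^{\mK}>0$ for every fixed $\mK$.
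\end{remark}

\end{document}
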